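# Equivalence of Probabilistic and Topological ε-Machines at Maximal Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ε-machine groups pasts by their distribution over futures, while the Krieger cover groups them by their set of allowed futures. We show that the second grouping almost surely determines the first, for every measure of maximal entropy on every subshift over a finite alphabet. The distribution over futures is a limit of ratios of weighted word counts, with an error bound that does not depend on the subshift. Outside a null set, two pasts have the same distribution over futures exactly when these distributions have the same support. We deduce a uniqueness criterion for ergodic measures of maximal entropy. We also show that they are weak Bernoulli up to a period if the follower sets contain no uncountable antichain, and finite in number if the language is read by a real-time deterministic pushdown automaton.

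MSC codes: 37B10, 37A35, 37A50

## I. Introduction

Let $\Sigma$ be a subshift over a finite alphabet, with topological entropy $h$, and let $\mu$ be a stationary process supported on $\Sigma$. An infinite past $p=\ldots x_{-2}x_{-1}$ carries two kinds of information about the future. One is the conditional distribution $\mathbf P(\cdot|p)$. The other is the follower set $F(p)$, consisting of the words that $\Sigma$ allows after $p$. Grouping pasts by the first gives the history ε-machine of $\mu$ [2]. Grouping them by the second gives the Krieger cover of $\Sigma$ [3].

Travers and Crutchfield [1] proved that the history and generator definitions of an ε-machine agree when there are finitely many states. They also compared the ε-machine with the Krieger cover. The two graphs sometimes coincide, but a process with a finite Krieger cover can have an uncountable ε-machine. It is natural to ask when the topological object controls the probabilistic one.

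For irreducible sofic shifts, it does so when $\mu$ has maximal entropy. In that case Parry's formula holds:

$$
\mathbf P(w|p)=e^{-h|w|}\,\frac{r(F(pw))}{r(F(p))},\tag{1}
$$

where $r$ is a Perron eigenvector. A general subshift may have an uncountable cover and many measures of maximal entropy, and no function $r$ need satisfy (1). These measures are also very diverse: every ergodic system of finite entropy is isomorphic to one of them [4].

We show that a limiting form of (1) nevertheless always holds. Put $Z_s(F)=\sum_{u\in F}e^{-s|u|}$. For every subshift and each of its measures of maximal entropy,

$$
\mathbf P(w|p)=\lim_{s\downarrow h}\;e^{-s|w|}\,\frac{Z_s(F(pw))}{Z_s(F(p))}.\tag{2}
$$

The limit holds in mean square, with squared error at most $2|w|(s-h)$, and almost surely along $s=h+2^{-k}$ (Theorem 1). Its right side does not involve $\mu$.

The history, generator and topological descriptions of such a process are therefore equivalent, whatever the cardinality of the state set (Theorem 2). Up to null sets:

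1. The ε-machine is a factor of the Krieger cover.
2. Its states are distinguished by which futures are possible, without reference to their probabilities.
3. Every generator ε-machine with output in $\Sigma$ and entropy $H[X_0|S_0]=h$ is the history ε-machine of its output.

The proof of (2) is short and elementary. Section V uses the formula to study the number and mixing properties of measures of maximal entropy, in settings where the Krieger cover may be uncountable.

## II. Related Work

### A. Finite and Countable Presentations

Formula (1) is due to Shannon and Parry [5, 6]. Its extension to sofic shifts comes from the work of Weiss and Fischer [7, 8], and Gurevich [9] treated countable graphs. Hofbauer [10], Buzzi [11] and Thomsen [12] gave conditions under which measures of maximal entropy lift to countable graphs built from follower sets. We make no such assumption. Krieger [13] showed that the Dyck shift has exactly two ergodic measures of maximal entropy, which is the model for Theorem 4.

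### B. Extender Sets

The closest results we know for arbitrary subshifts concern words that can replace one another in *every* two-sided context. Meyerovitch [14] showed that interchangeable words of equal length have equal probability under every measure of maximal entropy. García-Ramos and Pavlov [15] showed that

$$
e^{h|v|}\mu(v)\le e^{h|w|}\mu(w)\tag{3}
$$

whenever $w$ can replace $v$ in every context. These results compare certain probabilities, whereas (2) determines all conditional probabilities. Corollary 3 gives a pointwise form of (3), in which the replacement need only be valid after the past at hand.

### C. Poincaré Series and Relative Entropy

Normalizing a counting series near its critical exponent is the idea behind Patterson's measure [16] and the Milnor–Thurston linearization of interval maps [17]. Identifying a maximizing measure through a vanishing relative entropy is the idea behind Ledrappier's characterization of $g$-measures [18]. Related entropy arguments give a global Markov property for lattice equilibrium states [19] and the dimension drop on Galton–Watson trees [20]. Lemma 1 combines these two ideas. Generators on general state spaces are essentially Furstenberg's CP-processes [21].

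## III. Definitions

### A. Subshifts and Processes

Let $\mathcal X$ be a finite alphabet. Words may be empty, and logarithms are natural. A *subshift* is a nonempty, closed, shift-invariant set $\Sigma\subseteq\mathcal X^{\mathbb Z}$. Let $\mathcal L$ be the set of words occurring in $\Sigma$, and $\mathcal L_n$ those of length $n$. Then

$$
h=\lim_n\tfrac1n\log|\mathcal L_n|=\inf_n\tfrac1n\log|\mathcal L_n|.
$$

A *process* on $\Sigma$ is a shift-invariant probability measure $\mu$, with coordinates $X_t$. We write $X^n=X_0\ldots X_{n-1}$ and $\overleftarrow X=\ldots X_{-2}X_{-1}$. The entropy rate $h_\mu=H[X_0|\overleftarrow X]$ is at most $h$. If $h_\mu=h$, then $\mu$ is a *measure of maximal entropy* (MME). We do not assume ergodicity unless it is stated.

### B. Automata and Runs

A *tree* is a nonempty set of words closed under taking prefixes. For a tree $F$, put $F\cdot w=\{u:wu\in F\}$. This set is empty if $w\notin F$.

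Let $\Sigma^-$ be the set of pasts of points of $\Sigma$. The *follower set* of $p\in\Sigma^-$ is the tree $F(p)=\{w:pw\in\Sigma^-\}$. It is a Borel function of $p$, and $F(pw)=F(p)\cdot w$.

**Definition 1.** An *automaton* is a standard Borel space $\mathcal Q$ with partially defined Borel maps $q\mapsto q\cdot x$, one for each $x\in\mathcal X$. The tree of words readable from $q$ is denoted $F(q)$. A *run* of $\mu$ is a stationary sequence $(Q_t,X_t)_{t\in\mathbb Z}$ such that $(X_t)$ has law $\mu$ and $Q_{t+1}=Q_t\cdot X_t$ almost surely.

Let $\mathcal G_t$ be the σ-algebra generated by $(Q_u)_{u\le t}$ and $(X_u)_{u<t}$. Always $H[X_0|\mathcal G_0]\le h_\mu$. The run is *nonanticipating* if equality holds. This is so whenever $Q_0$ is a function of $\overleftarrow X$.

The *Krieger cover* is the automaton of follower sets. Its run is given by $Q_0=F(\overleftarrow X)$, and we regard it as taking values in the compact space of all trees.

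### C. History and Generator ε-Machines

For almost every $p$, the conditional probabilities $\mathbf P(w|p)$ define a distribution over futures, called the *causal state* of $p$. They satisfy

$$
\mathbf P(xw|p)=\mathbf P(x|p)\,\mathbf P(w|px)\qquad\text{if }\mathbf P(x|p)>0.\tag{4}
$$

The *history ε-machine* consists of the causal states, with the transitions given by (4). It is a *factor* of a run if some Borel map sends $Q_t$ almost surely to the causal state at time $t$. Such a map commutes with the transitions along the run.

The *topological ε-machine* retains only the supports

$$
T(p)=\{w:\mathbf P(w|p)>0\}.
$$

Almost surely $T(p)\subseteq F(p)$, and by (4) the trees $T(p)$ form a run.

**Definition 2.** A *generator* is an automaton $\mathcal S$ with Borel emission probabilities $\mathbf P_\sigma(x)$ and a stationary distribution for the resulting Markov chain $(S_t)$. The transition $\sigma\cdot x$ is defined exactly when $\mathbf P_\sigma(x)>0$. Write $\mathbf P_\sigma$ for the law of the output from $\sigma$. A *generator ε-machine* is a generator for which $\sigma\mapsto\mathbf P_\sigma$ is injective on a set of full measure.

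In this generality, a generator ε-machine need not be a history ε-machine. For example, let $\sigma$ be uniform on $[0,1)$, emit its first binary digit, and move to $2\sigma \bmod 1$. The output is a fair coin, which has one causal state.

### D. Counting Measures

Let $s>h$, and let $F$ be a tree with $Z_s(F)<\infty$. This is automatic if $F\subseteq\mathcal L$. Choose $u\in F$ with probability proportional to $e^{-s|u|}$. The probability that $u$ begins with $w$ is

$$
g_s(w|F)=e^{-s|w|}\,\frac{Z_s(F\cdot w)}{Z_s(F)}.\tag{5}
$$

In particular, $\sum_{|w|=n}g_s(w|F)\le1$.

**Definition 3.** Let $s_k=h+2^{-k}$. A tree $F$ is *convergent* if the limits $\Pi_F(w)=\lim_k g_{s_k}(w|F)$ exist for all $w$ and define a probability measure $\Pi_F$ on futures.

For nonnegative functions $a,b$ on words, we write

$$
D_n(a\|b)=\sum_{|w|=n}a(w)\log\frac{a(w)}{b(w)},\qquad \|a-b\|_n=\sum_{|w|=n}|a(w)-b(w)|.
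$$

### E. Examples

The first two examples illustrate formula (2). The last three show that natural strengthenings of our theorems are false. They are verified in Appendix B.

**Example 1. Even shift.** Here the blocks of 1s between successive 0s have even length. If $p$ ends in 0, then $F(p)\cdot0=F(p)$, so $g_s(0|F(p))=e^{-s}$. The limit is the Even Machine of [1] with parameter $e^{-h}=(\sqrt5-1)/2$.

**Example 2. Dyck shift.** With $N\ge2$ kinds of brackets, $h=\log(N+1)$ and there are two ergodic MMEs [13]. Under the first, almost every past has infinitely many unmatched opening brackets. Each word of $F(p)$ then has $N+1$ one-symbol extensions, and (2) makes them equally likely. Under the second, almost every past has finitely many unmatched opening brackets. The same formula, evaluated at these pasts, gives the second measure.

**Example 3. No eigenvector.** Take Chacon's binary subshift and replace each 1 by a free choice of $a$ or $b$. Independent fair choices give an MME for which (1) fails for every positive measurable $r$.

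**Example 4. No ordinary ratio limit.** There is an MME for which the first symbol of a uniformly chosen length-$n$ word in $F(p)$ does not converge in law to $\mathbf P(\cdot|p)$. Some averaging over lengths is therefore necessary.

**Example 5. A proper factor.** There is a fully supported MME whose causal state does not determine $F(p)$. The exact equivalence must therefore be stated with $T(p)$.

## IV. Equivalence

We first show that follower sets determine probabilities. We then apply the same argument to other automata to compare the three kinds of ε-machine.

### A. Follower Sets Determine Probabilities

Let $N_n(F)$ be the number of words of length $n$ in $F$, and put $u_n(x|F)=N_{n-1}(F\cdot x)/N_n(F)$.

**Theorem 1.** *Let $\Sigma$ be any subshift over a finite alphabet. Let $s>h$ and $n\ge1$.*

*(i) Every process $\mu$ on $\Sigma$ satisfies*

$$
\int D_n\big(\mathbf P(\cdot|p)\,\big\|\,g_s(\cdot|F(p))\big)\,d\mu=n(s-h_\mu).
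$$

*Thus $\mu$ is an MME if and only if the left side tends to zero as $s\downarrow h$.*

*(ii) If $\mu$ is an MME, then*

$$
\int\big\|\mathbf P(\cdot|p)-g_s(\cdot|F(p))\big\|_n^2\,d\mu\le2n(s-h).
$$

*For almost every $p$, the tree $F(p)$ is convergent and $\mathbf P(\cdot|p)=\Pi_{F(p)}$.*

*(iii) If $\mu$ is an MME, then for all $m\ge0$ and $k\ge1$,*

$$
\sum_{j=m+1}^{m+k}\int D_1\big(\mathbf P(\cdot|p)\,\big\|\,u_j(\cdot|F(p))\big)\,d\mu\le\log|\mathcal L_k|-kh.
$$

The right side in (iii) is $o(k)$, so the unweighted ratios $u_j$ converge in probability along a set of lengths of density one. If $|\mathcal L_k|=O(e^{kh})$, they converge almost surely along all lengths.

The theorem rests on an identity valid for every run.

**Lemma 1.** *Let $(Q_t,X_t)$ be a run, and put $\eta=H[X_0|\mathcal G_0]$. Let $s>0$ be such that $Z_s(F(Q_0))<\infty$ almost surely. Then*

$$
\mathbb E\,D_n\big(\mathbb P(\cdot|\mathcal G_0)\,\big\|\,g_s(\cdot|F(Q_0))\big)=n(s-\eta),\tag{6}
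$$

$$
\mathbb E\,\big\|\mathbb P(\cdot|\mathcal G_0)-g_s(\cdot|F(Q_0))\big\|_n^2\le2n(s-\eta).\tag{7}
$$

*If $\eta=h$ and the finiteness assumption holds for every $s>h$, then almost surely $F(Q_0)$ is convergent and $\mathbb P(\cdot|\mathcal G_0)=\Pi_{F(Q_0)}$.*

*Proof.* Put $U_t=\log Z_s(F(Q_t))\ge0$. Since $F(Q_n)=F(Q_0)\cdot X^n$, Equation (5) gives

$$
0\le-\log g_s(X^n|F(Q_0))=ns+U_0-U_n.
$$

The variables $U_0$ and $U_n$ have the same law, and their difference is bounded below. By Claim 1 in Appendix A, the difference has mean zero. Hence

$$
\mathbb E\big[-\log g_s(X^n|F(Q_0))\big]=ns.
$$

For $t\ge0$, the σ-algebra $\mathcal G_t$ is generated by $\mathcal G_0$ and $X^t$. The chain rule and stationarity therefore give

$$
\mathbb E\big[-\log\mathbb P(X^n|\mathcal G_0)\big]=n\eta.
$$

Subtracting proves (6).

Next, make $g_s$ a probability distribution on words of length $n$ by assigning its missing mass to one extra point. This leaves $D_n$ unchanged. Pinsker's inequality then bounds the squared distance in (7) by $2D_n$, which proves (7).

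Finally, suppose $\eta=h$. Summing (7) over $s=s_k$ shows that, for each $n$, the squared errors are almost surely summable. They therefore tend to zero. ∎

*Proof of Theorem 1.* Parts (i) and (ii) are Lemma 1 applied to the Krieger cover, for which $\mathcal G_0=\sigma(\overleftarrow X)$ and $\eta=h_\mu$.

For (iii), put $a_j=\int\log N_j(F(p))\,d\mu$. By stationarity,

$$
\mathbb E\big[-\log u_j(X_0|F(\overleftarrow X))\big]=a_j-a_{j-1}.
$$

The $j$th summand is thus $a_j-a_{j-1}-h$, and the sum is $a_{m+k}-a_m-kh$. The result follows because $N_{m+k}(F(p))\le N_m(F(p))\,|\mathcal L_k|$. ∎

For other processes, the entropy deficit bounds the predictive information that the Krieger cover misses.

**Corollary 1.** *Every process on $\Sigma$ satisfies $I[\overleftarrow X;X^n\,|\,F(\overleftarrow X)]\le n(h-h_\mu)$.*

*Proof.* The integral in Theorem 1(i) is the sum of two terms. One is this mutual information. The other is the mean relative entropy of $\mathbb P(\cdot|F(\overleftarrow X))$ with respect to $g_s(\cdot|F(\overleftarrow X))$, which is nonnegative. Let $s\downarrow h$. ∎

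**Remark.** Let $\varphi$ be a continuous function on $\Sigma^-$. Give each $w\in F(p)$ the additional weight $\exp\sum_{j=1}^{|w|}\varphi(pw_1\ldots w_j)$, and take $s$ above the pressure of $\varphi$. The same computation gives $n(s-h_\mu-\int\varphi\,d\mu)$ in (6). The weighted form of (2) therefore holds for every equilibrium state of $\varphi$, with the pressure in place of $h$.

### B. The Three ε-Machines Coincide

**Theorem 2.** *Let $\Sigma$ be any subshift over a finite alphabet.*

*(i) Let $(Q_t,X_t)$ be a nonanticipating run of an MME $\mu$. Suppose $Z_s(F(Q_0))<\infty$ almost surely for every $s>h$, as holds if $F(Q_0)\subseteq\mathcal L$. Then the causal state at time $t$ is almost surely $\Pi_{F(Q_t)}$. The history ε-machine is thus a factor of every such run, including the Krieger cover.*

*(ii) For each MME there is a set of pasts of full measure on which*

$$
F(p)=F(p')\ \Longrightarrow\ \mathbf P(\cdot|p)=\mathbf P(\cdot|p')\ \Longleftrightarrow\ T(p)=T(p').
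$$

*(iii) Suppose a generator ε-machine has output in $\Sigma$ and $H[X_0|S_0]=h$. Then its output is an MME, and $\sigma\mapsto\mathbf P_\sigma$ is an isomorphism, modulo null sets, onto the history ε-machine of that output.*

*Proof.* (i) Since the run is nonanticipating,

$$
H[X^n|\mathcal G_0]=nh=H[X^n|\overleftarrow X]
$$

for every $n$. As $\mathcal G_0$ contains $\sigma(\overleftarrow X)$, the two conditional laws of $X^n$ agree. By Lemma 1, they are given by $\Pi_{F(Q_0)}$.

(ii) Apply (i) to the Krieger cover and to the run $Q_0=T(\overleftarrow X)$. This gives

$$
\mathbf P(\cdot|p)=\Pi_{F(p)}=\Pi_{T(p)}
$$

for almost every $p$. Each tree therefore determines the causal state. The causal state determines $T(p)$ by definition.

(iii) The Markov property gives $\mathbb P(\cdot|\mathcal G_0)=\mathbf P_{S_0}$. Hence

$$
h=H[X_0|\mathcal G_0]\le h_\mu\le h.
$$

So $\mu$ is an MME and the run is nonanticipating. Words outside $\mathcal L$ have probability zero, so $F(S_0)\subseteq\mathcal L$ almost surely. By the proof of (i), $\mathbf P_{S_t}$ is the causal state at time $t$. The map $\sigma\mapsto\mathbf P_\sigma$ therefore preserves the stationary distribution, the emission probabilities and the transitions. It is a Borel injection on a set of full measure, so it has a Borel inverse on the image of that set. ∎

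Call a future *generic* for $\mu$ if each word $w$ occurs in it with limiting frequency $\mu(w)$.

**Corollary 2.** *An ergodic MME is determined by the follower set of a single typical past. In particular, distinct ergodic MMEs induce mutually singular measures on the Krieger cover.*

*Proof.* Let $\mathcal R_\mu$ be the set of convergent trees $F$ for which $\Pi_F$-almost every future is generic for $\mu$. These Borel sets are disjoint for distinct $\mu$. By Theorem 1 and the ergodic theorem, $F(p)\in\mathcal R_\mu$ for $\mu$-almost every $p$. ∎

## V. Applications

### A. Nested Follower Sets

Since $Z_s$ is monotone under inclusion, formula (2) converts inclusions of trees into inequalities between probabilities.

**Corollary 3.** *Let $\mu$ be an MME. For almost every $p$ and all words $v,w$,*

$$
F(p)\cdot v\subseteq F(p)\cdot w\quad\Longrightarrow\quad e^{h|v|}\,\mathbf P(v|p)\le e^{h|w|}\,\mathbf P(w|p).
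$$

*Proof.* By (5), the inclusion gives $e^{s|v|}g_s(v|F(p))\le e^{s|w|}g_s(w|F(p))$. Take the limit along $s_k$. ∎

If $w$ can replace $v$ in every context, the inclusion holds for all $p$. Integration then recovers (3).

We can also compare different pasts. Write $F'\preceq F$ if $F'\subseteq F\cdot w$ for some word $w$. For ergodic processes, write $\mu'\preceq\mu$ if $F(p')\preceq F(p)$ with positive probability, where $p$ and $p'$ are independent pasts of $\mu$ and $\mu'$. The next theorem is analogous to the uniqueness of the MME within a homoclinic class of a surface diffeomorphism [22].

We use the following theorem of Berbee [23]. Suppose a stationary process is ergodic. Suppose also that, for some $n$, the joint law of $\overleftarrow X$ and $X_nX_{n+1}\ldots$ is not singular with respect to the product of its marginals. Then the process is *weak Bernoulli up to a period*. That is, the space splits into $d<\infty$ cyclically permuted sets, and conditionally on each, the process of $d$-blocks is stationary and weak Bernoulli (absolutely regular).

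**Theorem 3.** *Let $\mu$ and $\mu'$ be ergodic MMEs of a subshift.*

*(i) If $\mu'\preceq\mu$ and $\mu\preceq\mu'$, then $\mu=\mu'$.*

*(ii) If $\mu\preceq\mu$, then Parry's formula (1) holds almost surely for a Borel function $r$ with $0<r(F(p))<\infty$. Moreover, $\mu$ is weak Bernoulli up to a period.*

*Proof.* We first show that the event $F(p')\preceq F(p)$ has probability zero or one. It is preserved by appending the next symbol to $p'$, and by deleting the last symbol of $p$. Both operations come from measure-preserving shifts. The event is therefore invariant, modulo null sets, under shifting either process separately. Ergodicity of the two processes gives the assertion.

Assume now that both relations in (i) hold. This includes the situation in (ii), with $\mu'=\mu$. For almost every pair, the trees $F=F(p)$ and $F'=F(p')$ satisfy

$$
F'\subseteq F\cdot w,\qquad F\subseteq F'\cdot w'
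$$

for some words $w,w'$. Since $Z_s(F)\ge e^{-s|w|}Z_s(F\cdot w)$, and likewise for $F'$, we obtain

$$
e^{-s|w|}\le\frac{Z_s(F)}{Z_s(F')}\le e^{s|w'|}.\tag{8}
$$

For every word $u$ we have $F'\cdot u\subseteq F\cdot wu$. Together with (5) and (8), this gives

$$
g_s(wu|F)\ge e^{-s(|w|+|w'|)}g_s(u|F').
$$

By Theorem 1,

$$
\mathbf P(wu|p)\ge c\,\mathbf P(u|p')\quad\text{for all }u,\qquad c=e^{-h(|w|+|w'|)}.\tag{9}
$$

This inequality extends from cylinders to Borel sets of futures.

For (i), Equation (9) shows that $\mathbf P(\cdot|p)$ gives positive mass to futures generic for $\mu'$. It gives full mass to futures generic for $\mu$. Hence $\mu=\mu'$.

For (ii), use Fubini's theorem to fix $p'$ such that (8) and (9) hold for almost every $p$, with $w,w'$ depending on $p$. Define

$$
r(F)=\limsup_k\frac{Z_{s_k}(F)}{Z_{s_k}(F(p'))}.
$$

By (8), $0<r(F(p))<\infty$ almost surely. For each word $v$, the ratio $Z_{s_k}(F(p)\cdot v)/Z_{s_k}(F(p))$ converges to $e^{h|v|}\mathbf P(v|p)$. Thus

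$$
r(F(p)\cdot v)=e^{h|v|}\,\mathbf P(v|p)\,r(F(p)),
$$

which is (1).

Finally, some fixed pair $w,w'$ works on a set $A$ of pasts of positive measure. Let $\mu^-$ be the law of the past, and put $m=\mu^-|_A\otimes\mathbf P(\cdot|p')$. By (9), the joint law of $\overleftarrow X$ and $X_{|w|}X_{|w|+1}\ldots$ dominates $cm$. Its second marginal therefore dominates $c\mu^-(A)\mathbf P(\cdot|p')$, so the product of its marginals dominates $c\mu^-(A)m$. The two laws are not mutually singular, and Berbee's theorem applies. ∎

**Corollary 4.** *Suppose $\Sigma$ has no uncountable family of follower sets that are pairwise incomparable under inclusion. Then every ergodic MME satisfies (1) and is weak Bernoulli up to a period.*

*Proof.* If $\mu\preceq\mu$ fails, almost every pair of pasts has incomparable follower sets. In particular, $\mu^-$ has no atoms. Mycielski's theorem [24] states that, for a nonatomic Borel probability measure on a Polish space, any set of pairs of full product measure contains all pairs of distinct points from some Cantor set. This gives an uncountable incomparable family, contrary to assumption. So Theorem 3(ii) applies. ∎

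The hypothesis holds if the Krieger cover is countable. It also holds if the follower sets, however numerous, form countably many chains.

### B. Pushdown Shifts

A *real-time deterministic pushdown automaton* has a finite set $I$ of control states and a finite stack alphabet $\Gamma$. A *configuration* consists of a control state and a stack. Its *type* is the pair formed by the control state and the top stack symbol.

For each type and each $x\in\mathcal X$ there is at most one move. It reads $x$, updates the control state, and replaces the top symbol by at most two symbols. No move is possible from an empty stack. We call $\Sigma$ a *pushdown shift* if $\mathcal L=F(q_*)$ for some configuration $q_*$ with a finite stack. Sofic shifts and Dyck shifts are examples.

**Theorem 4.** *A pushdown shift has at most $|I|\,|\Gamma|\,(|I|+1)$ ergodic MMEs.*

*Proof.* Let $\mu$ be an ergodic MME. Claim 5 in Appendix C gives an ergodic nonanticipating run $(Q_t,X_t)$ on configurations with possibly infinite stacks. It satisfies $F(Q_0)\subseteq\mathcal L$ and $\mathbb E\Delta_0\ge0$, where $\Delta_t\in\{-1,0,1\}$ is the change in stack height at time $t$.

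Define relative heights by $Y_0=0$ and $Y_{t+1}-Y_t=\Delta_t$. Call $t$ a *floor* if $Y_u\ge Y_t$ for all $u\ge t$. We consider two cases.

*Case (i): Floors have positive probability.* Choose a type $\tau$ that occurs at floors with positive probability. Regard $\tau$ as a configuration with a one-symbol stack. Let $\mathcal W$ be the set of nonempty words that lead from $\tau$ to a configuration of type $\tau$, and in which no intermediate time both has type $\tau$ and has height at most all later heights within the word.

Every concatenation of words from $\mathcal W$ is readable from $\tau$, so it belongs to $\mathcal L$. Its factorization is unique, because the cut points are exactly the times of type $\tau$ whose height is at most all later heights. Therefore

$$
\Big(\sum_{w\in\mathcal W}e^{-s|w|}\Big)^k\le Z_s(\mathcal L)\qquad(s>h,\ k\ge1),
$$

and so $\sum_{w\in\mathcal W}e^{-h|w|}\le1$.

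Condition on a floor of type $\tau$ at time zero. The words $W_j$ between successive floors of type $\tau$ form a stationary sequence in $\mathcal W$, with $\mathbb E|W_0|<\infty$. Let $h_W$ be its entropy rate. Abramov's formula [25] and the nonnegativity of relative entropy give

$$
h\,\mathbb E|W_0|\le h_W\le H[W_0]\le h\,\mathbb E|W_0|.
$$

Equality forces the $W_j$ to be independent, with probabilities $e^{-h|w|}$. Thus $\tau$ determines $\mu$, and at most $|I||\Gamma|$ measures arise in this case.

*Case (ii): Almost surely there are no floors.* Positive drift would produce floors, so $\mathbb E\Delta_0=0$.

We claim that $\inf_{t\le0}Y_t=-\infty$ almost surely. Otherwise, by ergodicity, $M_t=\min_{u\le t}Y_u$ is finite. The sequence $Y_t-M_t$ is then stationary with bounded increments, so Claim 1 gives $\mathbb E[M_1-M_0]=0$. Since $M_t$ is nonincreasing, it is constant. Any time attaining it is a floor, a contradiction.

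For each $t$, let $t^+$ be the first later time with height $Y_t-1$. Call $[t,t^+)$ an *excursion*. Its *class* is $(i,A,j)$, where $(i,A)$ is the type at time $t$ and $j$ is the control state at time $t^+$.

Excursions are nested or disjoint. The heights are unbounded below in both time directions, so the excursions containing zero increase to $\mathbb Z$. By ergodicity, there is a fixed class $\kappa=(i,A,j)$ that almost surely occurs infinitely often among them.

Let $\mathcal V$ be the set of words leading from the one-symbol configuration $(i,A)$ to control state $j$ with an empty stack. If $Q_0$ has type $(i,A)$, then $Q_0\cdot w$ is the same for every $w\in\mathcal V$. By Lemma 1 and (5), $e^{h|w|}\,\mathbb P(w|\mathcal G_0)$ is then independent of $w\in\mathcal V$. Taking expectations gives a constant $b$ such that

$$
\mathbb P(\text{an excursion of class }\kappa\text{ with word }w\text{ starts at }0)=b\,e^{-h|w|}\qquad(w\in\mathcal V).\tag{10}
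$$

Fix $n$, and consider the smallest excursion of class $\kappa$ containing $[-n,n]$. Whether an excursion of class $\kappa$ with word $w$ and starting time $t$ is this smallest one depends only on $(w,t)$. Indeed, $\kappa$ and $w$ determine all excursions inside it. Let $\mathcal J_n$ be the set of such pairs, which does not depend on $\mu$.

By (10) and stationarity, each $(w,t)\in\mathcal J_n$ has probability $be^{-h|w|}$. These probabilities sum to one, which fixes $b$. They also determine the law of $X_{-n}\ldots X_n$. Thus $\kappa$ determines $\mu$, and at most $|I|^2|\Gamma|$ measures arise in this case. ∎

## VI. Conclusion

At maximal entropy, the probabilities of an ε-machine are determined by its graph. They are recovered by one counting rule that applies to every subshift and all of its measures of maximal entropy. This extends the sofic relation between ε-machines and Krieger covers to arbitrary state sets. Examples 3–5 show that an eigenvector, an ordinary ratio limit and an isomorphism with the Krieger cover can each fail to exist.

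Two questions remain. Maximal entropy is sufficient for causal states to have distinct supports, but the Even Machine with other parameters shows that it is not necessary. We have no characterization of all processes with this property. Also, the proof of Theorem 4 uses determinism and real-time operation. We do not know whether every subshift with a context-free language has finitely many ergodic MMEs.

## Appendix A: Differences of Identically Distributed Variables

The following fact is standard.

**Claim 1.** *Let $U$ and $V$ be finite nonnegative random variables with the same law. If $U-V$ is bounded below, then it is integrable and has mean zero.*

*Proof.* The variables $\min(U,m)-\min(V,m)$ have mean zero, are uniformly bounded below, and converge to $U-V$. Fatou's lemma shows that $U-V$ is integrable. They are dominated by $|U-V|$, so their means converge to its mean. ∎

## Appendix B: Verification of the Examples

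**Claim 2.** *The process in Example 3 is an MME, and it satisfies (1) for no positive measurable $r$.*

*Proof.* Chacon's subshift is uniquely ergodic and weakly mixing, and has zero entropy [25]. Let $(y_t)$ be its coordinates and $\alpha\in(0,1)$ the frequency of 1. The decorated shift has $h=\alpha\log2$, and fair choices attain this entropy.

The past determines $y_0$ almost surely, so $\mathbf P(x_0|p)=2^{-y_0}$. If (1) held, then $v(p)=\log_2r(F(p))$ would satisfy

$$
v(px_0)-v(p)=\alpha-y_0.
$$

Thus $e^{2\pi iv}$ would be an eigenfunction with eigenvalue $e^{2\pi i\alpha}\ne1$. But the process is a factor of the product of Chacon's system with a fair coin, so it is weakly mixing. ∎

**Claim 3.** *There is an MME as in Example 4.*

*Proof.* Let

$$
B=\{4^k-i^2:\ k\ge1,\ 0\le i^2\le4^k/2\},\qquad \beta(n)=|B\cap[1,n]|.
$$

Let $\Sigma$ be the smallest subshift containing all sequences $\ldots000\,\#\,y_1y_2\ldots$ in which $y_j\in\{a,b\}$ for $j\in B$ and $y_j=a$ otherwise.

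Every interval of length $n$ contains $O(\sqrt n)$ points of $B$. A word of length $n$ thus contains $O(\sqrt n)$ symbols $b$, so $h=0$. The point mass on the zero sequence is therefore an MME. Its follower set $F$ satisfies

$$
u_{n+1}(\#|F)=\frac{2^{\beta(n)}}{1+\sum_{d=0}^n2^{\beta(n-d)}}.
$$

For $n=4^k$ and $0\le d\le n$, we have $\beta(n)-\beta(n-d)\ge\sqrt{d/2}$. Along these lengths,

$$
u_{n+1}(\#|F)\ge\Big(1+\sum_{d\ge0}2^{-\sqrt{d/2}}\Big)^{-1}>0,
$$

although $\#$ has conditional probability zero. Taking the product with a full shift gives an example with positive entropy. ∎

**Claim 4.** *There is an MME as in Example 5.*

*Proof.* We construct finite prefix codes $C_k$ over $\{0,1,2,\#\}$, starting from $C_1=\{0,1\}$. Let $\mathcal L^{(k)}$ be the set of subwords of concatenations from $C_k$. Its exponential growth rate $h_k$ solves $\sum_{w\in C_k}e^{-h_k|w|}=1$. Choose $n_k\ge k^2$, strictly increasing in $k$, such that

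$$
2(n_k+1)^2\,|\mathcal L^{(k)}_{n_k}|\le e^{n_k(h_k+1/k)}.\tag{11}
$$

Form $C_{k+1}$ by adding the words $\#^{n_k}u\,2\,\#^{n_k}$, where $u\in\mathcal L^{(k)}$ has length $k$ and begins and ends with 1. The union $C$ is a prefix code. Let $\Sigma$ be the subshift with language $\bigcup_k\mathcal L^{(k)}$.

At most $4^k$ words are added at stage $k$, so $\sum_{w\in C}|w|e^{-s|w|}<\infty$ for all $s>0$. Let $h_*$ solve $\sum_{w\in C}e^{-h_*|w|}=1$. Then $h_k\le h_*$.

We show that $h\le h_*$. Fix $k$, and call a word a *piece* if it is a word of $\mathcal L^{(k)}$, possibly followed by 2. Every concatenation from $C_j$, for $j\ge k$, consists of pieces separated by blocks $\#^m$ with $m\ge n_k$. This follows by induction on $j$, since a subword beginning and ending with 1 cuts no such block and has no final 2. A word of length $n_k$ meets at most one piece. Hence $|\mathcal L_{n_k}|$ is at most the left side of (11), and $h\le h_*$.

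Now concatenate independent words from $C$ with probabilities $e^{-h_*|w|}$. The stationary version has full support in $\Sigma$. It is produced by a generator whose states are the proper prefixes of code words, and this generator has $H[X_0|S_0]=h_*$. Thus $h=h_*$, and the process is an MME. As in the proof of Theorem 2(iii), its causal state is $\mathbf P_{S_0}$. In particular, the causal state is the same after the code word 0 as after the code word 1.

However, $02\notin\mathcal L$, so 2 cannot follow a past ending in 0. If $p$ ends in 1, each finite suffix of $p$ is a suffix of some word $u$ used in the construction. To obtain $u$, extend the suffix leftward to the start of a code word and pad with 1s. By compactness, $2\in F(p)$. One causal state therefore corresponds to different follower sets on two events of positive probability. ∎

## Appendix C: Stationary Runs of Pushdown Automata

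**Claim 5.** *Every ergodic process $\mu$ on a pushdown shift has an ergodic nonanticipating run on configurations with finite or infinite stacks, such that $F(Q_0)\subseteq\mathcal L$ and $\mathbb E\Delta_0\ge0$.*

*Proof.* Write stacks from the top down, and pad finite stacks with blanks. Configurations then form a compact space, on which the moves are continuous and have clopen domains. Let $\mathcal Q$ be the closure of the set reachable from $q_*$. Readability of a word depends on finitely many stack symbols, so $F(q)\subseteq\mathcal L$ for all $q\in\mathcal Q$.

Let $\theta$ be the shift. The map $(q,x)\mapsto(q\cdot x_0,\theta x)$ is continuous on the compact set of pairs for which the future of $x$ is readable from $q$. Let $\nu_n$ be the law of $(q_*\cdot X_{-n}\ldots X_{-1},X)$. The map sends $\nu_n$ to $\nu_{n+1}$. Any weak limit $\nu$ of the averages $N^{-1}\sum_{n<N}\nu_n$ is therefore invariant, and defines a two-sided stationary run of $\mu$. The height increments telescope and stack heights are nonnegative, so $\int\Delta_0\,d\nu\ge0$.

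For continuous functions $f$ and $\psi$, each $\nu_n$ satisfies

$$
\int f(q)\,\psi(x)\,d\nu_n=\int f(q)\,\mathbb E_\mu[\psi|\overleftarrow X](x)\,d\nu_n.
$$

All these measures have second marginal $\mu$. Approximating the conditional expectation in $L^1(\mu)$ by continuous functions shows that the identity also holds for $\nu$. Thus $Q_0$ is conditionally independent of the future given the past.

By stationarity, the same holds at time $-n$. The states $Q_{-n},\ldots,Q_0$ are functions of $Q_{-n}$ and $\overleftarrow X$, so

$$
H[X_0|Q_{-n},\ldots,Q_0,\overleftarrow X]=h_\mu.
$$

Letting $n\to\infty$ shows that the run is nonanticipating.

Almost every ergodic component has output $\mu$. Invariant events belong to $\mathcal G_0$ modulo null sets, so $H[X_0|\mathcal G_0]$ is the average of its values on the components. Each value is at most $h_\mu$, so almost every component is nonanticipating. Choose one of these with $\mathbb E\Delta_0\ge0$. ∎
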